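# A discrete-time Pontryagin maximum principle of arbitrary order for regular constrained problems on matrix Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain convergence of arbitrary order for constrained optimal control problems without assuming that the optimal control is smooth or has finitely many junctions. The problems considered are smooth and control-affine, have a cost strongly convex in the control, and satisfy normality and linear independence conditions. They may have any finite number of convex control constraints and of state constraints of any orders, the latter inactive at the two end times. We prove that, up to a uniform error $\varepsilon$, the optimal control consists of $O(\varepsilon^{-\eta})$ arcs with uniformly bounded derivatives, for every $\eta>0$. We then discretize with $N$ steps of any Lie group integrator of order $p$, treating the step lengths as decision variables and imposing the constraints on Bernstein coefficients. If the minimizer is unique, then for large $N$ the discrete minimizers are normal extremals of a discrete-time Pontryagin maximum principle, and the errors in the cost and in the constraints are $O(N^{-p})$. With equal steps, the order is at most three even for a single axis spacecraft maneuver.

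## 1. Introduction

An indirect method computes an optimal control from the boundary value problem supplied by the Pontryagin maximum principle (PMP). Phogat, Chatterjee and Banavar [1] established such a principle for discrete-time systems on matrix Lie groups under simultaneous state and control constraints; see [2] for general manifolds. They closed by asking for an indirect method based on higher-order geometric integrators. Necessary conditions for such integrators are not hard to write down. The difficulty is whether the order of the integrator survives the constraints.

High-order convergence is known when the optimal control is smooth, both for Runge–Kutta methods [3] and for variational integrators [4, 5]. Constraints destroy this smoothness at the *junctions*, the times at which the set of active constraints changes. Without structural assumptions, the classical estimates are of second order under control constraints [6] and of first order under first order state constraints [7]. The rates for collocation are limited by the Sobolev regularity of the solution [8]. The theory of shooting methods covers constraints of every order, but assumes finitely many junctions [9].

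This assumption can fail. Robbins found infinitely many junctions for a third order constraint with polynomial data [10]. With smooth data, junctions can accumulate at every point of a set of positive measure (§4). Finiteness is known for continuous piecewise analytic vector fields [11], such as those produced by control constraints. Under state constraints, the general regularity theorems give Lipschitz continuity of the control [12, 13].

In this article we show that, under standard convexity, normality and linear independence conditions, only $O(\varepsilon^{-\eta})$ junctions matter at accuracy $\varepsilon$, for every $\eta>0$. Strict complementarity is not required, and constraints of different orders may be active together. It follows that an integrator of order $p$ retains that order in the optimal cost and in the constraints, once the optimization is allowed to choose the step lengths. To our knowledge, this is the first convergence theorem of arbitrary order for state constrained problems that assumes neither a smooth optimal control nor a finite junction structure.

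Several ingredients have precedents. Our regularity theorem is analogous to that of DeVore and Lucier for conservation laws [14], and its proof uses a blow-up and covering argument in the manner of Federer [15]. Variable steps appear in [16, 17], and Vila, Kerrigan and Bruce combined them with Bernstein bounds [18].

The main results are stated in §2 and proved in §3. Examples follow in §4, and the Appendices contain the proofs of a corollary and of two auxiliary lemmas.

## 2. Background and Main Results

Consider a spacecraft with attitude $q\in\mathrm{SO}(3)$, angular velocity $\omega$, inertia $\mathbb I$ and torque $u$:
$$\dot q=q\hat\omega,\qquad \mathbb I\dot\omega=\mathbb I\omega\times\omega+u .$$
A torque bound involves $u$ directly. A momentum bound must be differentiated once before $u$ appears, and a pointing restriction twice. These constraints have orders $0$, $1$ and $2$, and a single maneuver may meet all three.

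In general, let $G$ be a matrix Lie group, let $M=G\times\mathbb R^{n_x}$, and let $M_{\rm fin}\subset M$ be a closed embedded submanifold. We study
$$
\begin{aligned}
\text{minimize}\quad&\mathcal J(u)=\int_0^Tc(z,u)\,dt+c_T(z(T))\\
\text{subject to}\quad&\dot z=f(z,u)=f_0(z)+\sum_{l=1}^m u_lf_l(z),\\
&g_i\le0\quad(i=1,\dots,n_g),\qquad z(0)=\bar z_0,\qquad z(T)\in M_{\rm fin}.
\end{aligned}\tag{2.1}
$$
Each $g_i$ is either a *control constraint* $g_i(u)$, to which we assign the order $r_i=0$, or a *state constraint* $g_i(z)$. Letting vector fields act as derivations, we say that a state constraint has order $r_i\ge1$ if $f_lf_0^kg_i\equiv0$ for $1\le l\le m$ and $0\le k\le r_i-2$.

Let $U$ be the set defined by the control constraints, and let $z^u$ be the trajectory of a control $u$. Fix a minimizer $u^*$ with trajectory $z^*$. Write $\delta z^u$ for the solution of the linearized system along $(z^*,u^*)$ with input $u-u^*$ and zero initial value. Near $z^*(T)$, write $M_{\rm fin}=b^{-1}(0)$ for a submersion $b$ with values in $\mathbb R^{n_b}$.

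**Assumption 2.1.**

- **(A-i)** The data are smooth and $\partial_u^2c>0$. The control constraints are convex and simultaneously negative at some point, and $U$ is compact. The trajectories of controls with values in a neighborhood of $U$ exist on $[0,T]$ and stay in a fixed compact set.
- **(A-ii)** Each state constraint has an order $r_i\ge1$ and is inactive at $z^*(0)$ and $z^*(T)$.
- **(A-iii)** (Normality.) As $u$ ranges over the $U$-valued controls, the vectors $Db\,\delta z^u(T)$ fill a neighborhood of $0$. For one such control, $Db\,\delta z^u(T)=0$, and $Dg_i\,\delta z^u(t)<0$ whenever the state constraint $g_i$ is active at time $t$.
- **(A-iv)** (Linear independence.) At each time, the following rows, one for each active constraint, are linearly independent:
$$Dg_i(u^*(t))\quad\text{if }r_i=0,\qquad \big(f_lf_0^{r_i-1}g_i(z^*(t))\big)_{l=1}^m\quad\text{if }r_i\ge1 .$$

We shall see that (A-i)–(A-iii) make $u^*$ continuous, and (A-iv) refers to its continuous representative.

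We now discretize. A step is described by $s=(a,h)$, where $h\ge0$ is its length and $u_a(t)=\sum_{k<p}a_kt^k$, $0\le t\le h$, is the control on it. An *integrator of order $p$* is a pair of smooth maps $\Phi(z,a,h)\in M$ and $c_d(z,a,h)\in\mathbb R$ that give the state and the accumulated cost at time $h$ up to $O(h^{p+1})$, uniformly for $(z,a)$ in compact sets. Runge–Kutta–Munthe-Kaas methods provide such integrators for every $p$ [19]. Variational integrators of order $p$ qualify as well.

Fix $p$ distinct nodes in $[0,1]$. Interpolate $\tau\mapsto g_i(\Phi(z,a,\tau h),u_a(\tau h))$ at these nodes, and write the interpolant in the Bernstein basis:
$$\pi_i(\tau)=\sum_{k=0}^{p-1}\Gamma_{ik}(z,s)\binom{p-1}{k}\tau^k(1-\tau)^{p-1-k}.$$
The inequalities $\Gamma\le0$ imply $\pi_i\le0$ on $[0,1]$. Put
$$\bar h=2pn_gT/N,\qquad \mathcal S=[-\Lambda,\Lambda]^{mp}\times[0,\bar h].$$
The discrete-time problem is
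$$
\begin{aligned}
\text{minimize}\quad&\sum_{j=0}^{N-1}c_d(z_j,s_j)+c_T(z_N)\\
\text{subject to}\quad&z_{j+1}=\Phi(z_j,s_j),\qquad s_j\in\mathcal S,\qquad\Gamma(z_j,s_j)\le0,\\
&z_0=\bar z_0,\qquad z_N\in M_{\rm fin},\qquad\textstyle\sum_jh_j=T .
\end{aligned}\tag{2.2}
$$
It takes the form of Problem 1 of [1] once $s_j$ and the elapsed time are stored in the Euclidean part of the state, with a preliminary step that selects $s_0$.

Every feasible point of (2.2) defines a piecewise polynomial control on $[0,T]$. We measure the failure of a control to be admissible for (2.1) by
$$\operatorname{def}(u)=\operatorname{dist}(z^u(T),M_{\rm fin})+\max_i\operatorname*{ess\,sup}_{t}\,\big(g_i(z^u(t),u(t))\big)_+ .$$

**Theorem 2.2 (Discrete-time PMP of order $p$).** *Suppose that Assumption 2.1 holds and that $u^*$ is the only minimizer of (2.1). Fix an integrator of order $p\ge1$ and a sufficiently large constant $\Lambda$. For all large $N$, problem (2.2) has a solution. Every solution, with cost $\mathcal J_N$ and control $u_N$, has the following properties, where $C$ is independent of $N$.*

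**(a)** *It is a normal extremal. That is, for $\nu=-1$ there are covectors $\lambda^j\in T^*_{z_{j+1}}M$, $\mu^j$, $\beta$ and a scalar $E$ such that the components of*
$$(\mathcal K^j_z,\mathcal K^j_s)=\big(\lambda^jD\Phi+\nu Dc_d+\mu^jD\Gamma-E\,dh\big)(z_j,s_j)$$
*satisfy:*

- **(MP-i)** *adjoint dynamics: $\lambda^{j-1}=\mathcal K^j_z$ for $1\le j<N$;*
- **(MP-ii)** *transversality: $\lambda^{N-1}=\nu Dc_T(z_N)+\beta Db(z_N)$;*
- **(MP-iii)** *non-positive gradient: $\langle\mathcal K^j_s,s-s_j\rangle\le0$ for all $s\in\mathcal S$;*
- **(MP-iv)** *non-positivity and complementary slackness: $\mu^j\le0$ and $\mu^j\Gamma(z_j,s_j)=0$.*

**(b)** *It is accurate to order $p$:*
$$|\mathcal J_N-\mathcal J(u^*)|+|\mathcal J(u_N)-\mathcal J(u^*)|+\operatorname{def}(u_N)\le CN^{-p}.$$

**(c)** *We have $u_N\to u^*$ in $L^2$. If, for some $\gamma>0$, all admissible $u$ near $u^*$ in $L^2$ satisfy $\mathcal J(u)\ge\mathcal J(u^*)+\gamma\|u-u^*\|_{L^2}^2$, then $\|u_N-u^*\|_{L^2}\le CN^{-p/2}$.*

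The theorem rests on the following result, which does not require uniqueness.

**Theorem 2.3 (Few junctions matter).** *Under Assumption 2.1 there are constants $B_0,B_1,\dots$, and for every $\eta>0$ a constant $C_\eta$, with the following property. For every $\varepsilon\in(0,1)$ there are a partition of $[0,T]$ into at most $C_\eta\varepsilon^{-\eta}$ intervals and a function $u_\varepsilon$, smooth on each of them, such that on each interval*
$$|u^*-u_\varepsilon|\le\varepsilon,\qquad|u_\varepsilon^{(k)}|\le B_k\quad\text{for all }k\ge0 .$$

**Corollary 2.4.** *Under Assumption 2.1, $u^*$ has Taylor expansions of all orders at every time outside a set of Hausdorff dimension zero.*

**Remark 2.5.**

(a) Problem (2.2) has $O(N)$ variables and constraints, and contains no information about the junctions. When $0<h_j<\bar h$, condition (MP-iii) says that the discrete energy $\lambda^j\partial_h\Phi-\partial_hc_d+\mu^j\partial_h\Gamma$ equals $E$. This is the additional equation for the step length.

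(b) Theorem 2.2 concerns the minimizers of (2.2), which is a nonconvex problem. It makes no assertion about other solutions of (MP-i)–(MP-iv), or about the convergence of a particular shooting iteration. The constants are not explicit, and we do not claim that the exponent $p/2$ in part (c) is optimal.

## 3. Proof of the Main Results (Theorems 2.2 and 2.3)

**Sketch of proof.** The argument has five steps.

- **Step (I).** We rewrite the continuous-time PMP locally as an obstacle problem.
- **Step (II).** We prove two local estimates for that problem.
- **Step (III).** We show that a model problem with polynomial data has only countably many junctions.
- **Step (IV).** We transfer this fact to the nonlinear problem by a blow-up argument, and obtain Theorem 2.3.
- **Step (V).** We deduce Theorem 2.2.

The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

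### 3.1. Step (I). The extremal as an obstacle problem

The PMP with state constraints [20, Chapter 9] provides a scalar $\lambda_c\ge0$, a covector $\beta$, and measures $\mu_i\ge0$ carried by the contact sets of the state constraints, not all zero. It also provides an adjoint $\lambda$ of bounded variation such that, with $\mathcal H=\lambda_cc+\langle\lambda,f\rangle$,
$$-d\lambda=\partial_z\mathcal H\,dt+\sum_{r_i\ge1}Dg_i\,d\mu_i,\qquad\lambda(T)=\lambda_cDc_T+\beta Db,$$
and $u^*(t)$ minimizes $\mathcal H$ over $U$ for almost every $t$.

If $\lambda_c=0$, integration by parts gives
$$\beta Db\,\delta z^u(T)+\sum_i\int Dg_i\,\delta z^u\,d\mu_i\ge0$$
for all $U$-valued $u$. By (A-iii), this forces first $\mu=0$ and then $\beta=0$. We may therefore take $\lambda_c=1$.

The minimizer of $\mathcal H$ over $U$ is a locally Lipschitz function of $(z,\lambda)$, so $u^*$ has one-sided limits. Denote jumps by square brackets. Adding the minimum conditions on the two sides of a time $t$ gives
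$$\gamma\,|[u^*]|^2\le-\langle[\lambda],\partial_uf\,[u^*]\rangle=\sum_i\mu_i(\{t\})\,[\dot g_i]\le0,$$
because $g_i(z^*)$ has a maximum at each contact time. Thus $u^*$ is continuous.

Near $0$ and $T$ the pair $(z^*,\lambda)$ solves a Lipschitz differential equation, and we extend it slightly beyond these times. By compactness, it suffices to prove Theorem 2.3 near an arbitrary $t_0\in[0,T]$.

Number the constraints active at $t_0$ as $1,\dots,m_0$, and disregard the others. Put $w_i=-g_i$, and let $v_i(z,u)$ be the $r_i$-th derivative of $w_i$ along the system. By (A-iv), we can add linear functions $v_i(u)$, $m_0<i\le m$, so that $u\mapsto v$ is a local diffeomorphism. For these extra indices put $r_i=0$, $w_i=v_i$ and $\mu_i=0$.

The functions $w_i^{(k)}=f_0^kw_i$, $k<r_i$, have independent differentials at $z^*(t_0)$; compare [21, §5.1]. Indeed, $\langle dw_i^{(k)},\operatorname{ad}_{f_0}^jf_l\rangle$ vanishes if $k+j<r_i-1$ and equals $\pm\partial v_i/\partial u_l$ if $k+j=r_i-1$. Pairing a vanishing linear combination with these fields for $j=0,1,\dots$ in turn, and using (A-iv), shows that its coefficients vanish.

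Complete these functions to a chart by coordinates $\zeta$. Let $\lambda_{ik}$ and $\lambda_\zeta$ be the corresponding components of $\lambda$, and put
$$y=(\zeta,\lambda_\zeta),\qquad\xi=\big((w_i^{(k)})_{k<r_i},\,y\big).$$
Then
$$\mathcal H=\mathcal L(\xi,v)+\sum_i\sum_{k<r_i}\lambda_{ik}w_i^{(k+1)}$$
for a smooth function $\mathcal L$.

The minimum condition gives $\partial_{v_i}\mathcal H=0$ if $r_i\ge1$, and $\partial_{v_i}\mathcal H=\mu_i$ if $r_i=0$. Here, for a control constraint, $\mu_i\ge0$ is its continuous Lagrange multiplier. The $v_i$ with $r_i=0$ do not depend on $z$, so $\partial_z\mathcal H$ is the same whether $u$ or $v$ is held fixed. Moreover, along the extremal,
$$(\partial_uv)^\top\,\partial_v^2\mathcal L\;\partial_uv=\partial_u^2c+\sum_{i\le m_0,\ r_i=0}\mu_iD^2g_i>0 .$$

Write $\mathcal L_{ik}=\partial\mathcal L/\partial w_i^{(k)}$, where $w_i^{(r_i)}=v_i$. The extremal satisfies $\dot y=Y(\xi,v)$ for a smooth map $Y$, together with
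$$
\begin{cases}
d\lambda_{i0}=-\mathcal L_{i0}\,dt+d\mu_i,\quad\dot\lambda_{ik}=-\mathcal L_{ik}-\lambda_{i,k-1}\ \ (0<k<r_i),\quad\mathcal L_{ir_i}=-\lambda_{i,r_i-1},&r_i\ge1,\\
\mathcal L_{i0}=\mu_i,&r_i=0 .
\end{cases}\tag{3.1}
$$
Eliminating the $\lambda_{ik}$, we obtain in the sense of distributions
$$\sum_{k=0}^{r_i}(-D)^k\mathcal L_{ik}(\xi,v)=\mu_i,\qquad\text{with}\quad w_i\ge0,\ \ \mu_i\ge0,\ \ w_i\mu_i=0\quad\text{for }i\le m_0. \tag{3.2}$$

Finally, cut off $Y$ and the third order Taylor remainder of $\mathcal L$ outside a small neighborhood of $(\xi(t_0),v(t_0))$. We may then assume that both functions are globally defined, that $\partial_v^2\mathcal L\ge\gamma$, and that $Y$ and $D^2\mathcal L$ are bounded together with all their derivatives. Equations (3.1) and (3.2) still hold on a short compact interval $I_0$ with $t_0$ in its interior.

### 3.2. Step (II). Two local estimates

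For a compact interval $J\subset I_0$, put
$$\mathfrak m_i(J)=|J|^{r_i-1}\mu_i(J)\quad\text{if }r_i\ge1,\qquad\mathfrak m_i(J)=\sup_J\mu_i\quad\text{if }r_i=0 .$$

**Lemma 3.1.** *There are constants $C,\Lambda_0,\Lambda_1,\dots$ with the following property. For every $J\subset I_0$ and $S\subset\{1,\dots,m_0\}$ there is $\bar v\in C^\infty(J)$ such that $|\bar v^{(k)}|\le\Lambda_k$ for all $k$, and*
$$\sup_J|v-\bar v|\le C\Delta,\qquad\text{where}\quad\Delta=\sum_{i\in S}\|w_i\|_{C^{r_i}(J)}+\sum_{i\notin S}\mathfrak m_i(J).$$

*Proof.* Set $\bar w_i=0$ for $i\in S$. Keep the equation for $y$, and keep (3.1) for $i\notin S$ with $\mu_i$ replaced by zero. By strong convexity, the algebraic equations determine $(\bar v_i)_{i\notin S}$ as a smooth, globally Lipschitz function of $\bar\xi$ and the $\bar\lambda_{i,r_i-1}$. We obtain a smooth, globally Lipschitz differential equation.

Start it at the left end of $J$ from the values of the true extremal, using right limits for $\lambda$. These initial values lie in a bounded set, and there are finitely many sets $S$. This gives the bounds $\Lambda_k$.

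Let $\rho=|\xi-\bar\xi|+|v-\bar v|$. Repeated integration of (3.1) from the left end of $J$ yields
$$|\xi-\bar\xi|(t)+\sum_{i\notin S,\ r_i\ge1}|\lambda_{i,r_i-1}-\bar\lambda_{i,r_i-1}|(t)\le C\Delta+C\int^t\rho .$$
By strong convexity, $|v-\bar v|(t)$ satisfies a bound of the same form. Gronwall's inequality concludes the proof. ∎

Fix these constants, with $\Lambda_0\ge\sup|v|$, and define
$$d(J)=\inf\Big\{\sup_J|v-\bar v|\ :\ \bar v\in C^\infty(J),\ |\bar v^{(k)}|\le\Lambda_k\text{ for all }k\Big\}.$$
Clearly $d(J')\le d(J)$ if $J'\subset J$.

For a vector function $X$, write $D^{\mathbf r}X=(X_i^{(r_i)})_i$. In the next lemma $\delta F=F(\cdot+\varrho)-F$.

**Lemma 3.2.** *On a compact interval $I$, let $X_i\in C^{r_i}$, $\varphi_i\in C^2$ and $G_{ik}\in C^0$. Put $V=D^{\mathbf r}X$ and $\sigma_i=\varphi_i+\sum_{k\le r_i}(-D)^kG_{ik}$. Suppose that for each $i$ either $\sigma_i=0$, or else $X_i\ge0$, $\sigma_i\ge0$ and $X_i\sigma_i=0$. Suppose also that, for all $\varrho>0$,*
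$$\|X_i\|_{C^{r_i}}\le B,\qquad\|\varphi_i\|_{C^2}\|X_i\|_{L^1}\le B,$$
$$|\delta G_{ik}|\le B(|\delta V|+\varrho),\qquad\sum_i\delta G_{ir_i}\,\delta V_i\ge\gamma|\delta V|^2-B\varrho^2 .$$
*Then, on each compact interval $I'$ interior to $I$, the norm $\|V\|_{H^1(I')}$ is bounded in terms of $B$, $\gamma$, $I$, $I'$ and the orders.*

The proof is in Appendix B.1. Apply the lemma to (3.2) with $X=w$, $\varphi=0$ and $G_{ik}=\mathcal L_{ik}(\xi,v)$. Its hypotheses hold because $\xi$ is Lipschitz and $\mathcal L$ is strongly convex in $v$. After shrinking $I_0$ we have $v\in H^1(I_0)$, and comparison with constants gives
$$d(J)\le C|J|^{1/2}.\tag{3.3}$$

### 3.3. Step (III). The model problem

**Lemma 3.3.** *Let $Q$ be a symmetric positive definite matrix, and let the $\varphi_i$ be polynomials. On an open interval $I$, let $X_i\in C^{r_i}$, and put $V=D^{\mathbf r}X$ and $\sigma_i=(-D)^{r_i}(QV)_i+\varphi_i$. Suppose that each index is of one of the following types:*

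*(a) $\sigma_i=0$;  (b) $X_i=0$;  (c) $X_i\ge0$, $\sigma_i\ge0$ and $X_i\sigma_i=0$.*

*Call a point regular if it has a neighborhood on which, for each $i$, either $X_i\equiv0$ or $\sigma_i\equiv0$. Then only countably many points are not regular.*

*Proof.* The non-regular points form a relatively closed set. If this set is uncountable, it contains a nonempty perfect set $\mathcal P$. We shall shrink $I$ several times, always keeping $I\cap\mathcal P\ne\emptyset$, and we write $\mathcal P$ for this intersection.

*Reduction.* Suppose that $X_i$ is positive at a point of $\mathcal P$ for an index of type (c). Restrict to an interval around that point on which $X_i>0$. There the index has type (a). After finitely many such restrictions, all remaining $X_i$ of type (c) vanish on $\mathcal P$. Since $\mathcal P$ has no isolated points, their derivatives up to order $r_i$ vanish there as well.

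Discard the indices of type (b). For the indices of type (a), $(QV)_i$ is a polynomial, and we use these relations to eliminate the corresponding $V_i$. This replaces $Q$ by a positive definite Schur complement, and the $\varphi_i$ by other polynomials. We may thus assume that every index has type (c). It suffices to show that $X$ vanishes near some point of $\mathcal P$.

Shrink $I$ so that $|I|\le1$ and each $\varphi_i$ is either identically zero or bounded away from zero. In particular $|\varphi_i'|\le C|\varphi_i|$. If $r_i=0$, then $\varphi_i=\sigma_i\ge0$ on $\mathcal P$, and hence $\varphi_i\ge0$ on $I$.

*An additive energy.* For $t_1<t_2$ in $\mathcal P$, consider
$$\mathcal F_{t_1,t_2}(Z)=\int_{t_1}^{t_2}\tfrac12\langle D^{\mathbf r}Z,QD^{\mathbf r}Z\rangle+\langle\varphi,Z\rangle\,dt$$
on the cone of $Z$ with $0\le Z_i\in H_0^{r_i}(t_1,t_2)$, where $H^0_0=L^2$. The restriction of $X$ belongs to this cone. It is the minimizer, since convexity gives
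$$\mathcal F_{t_1,t_2}(Z)-\mathcal F_{t_1,t_2}(X)\ge\sum_i\int_{t_1}^{t_2}(Z_i-X_i)\,d\sigma_i\ge0 .$$
Put $\mathcal E(t_1,t_2)=-\mathcal F_{t_1,t_2}(X)$. For $t_1<t_2<t_3$ in $\mathcal P$ we have
$$\mathcal E(t_1,t_3)=\mathcal E(t_1,t_2)+\mathcal E(t_2,t_3).\tag{3.4}$$

If all $\varphi_i\ge0$, then $X=0$ on $[t_1,t_3]$. Hence $t_2$ is regular, a contradiction.

Otherwise, let $r\ge1$ be the least order of an index with $\varphi_i<0$. Write $\ell=t_2-t_1$ and $\mathcal E=\mathcal E(t_1,t_2)$. Minimality along the ray through $X$, and Poincaré's inequality, give
$$\int\langle V,QV\rangle=2\mathcal E=-\int\langle\varphi,X\rangle,\qquad\int X_i\le C\ell^{r_i+1/2}\mathcal E^{1/2},\tag{3.5}$$
where the integrals are over $[t_1,t_2]$. These relations imply the upper bound in
$$\gamma\ell^{2r+1}\le\mathcal E\le C\ell^{2r+1}.\tag{3.6}$$
For the lower bound, choose a component of order $r$ with $\varphi_i<0$. Test in that component with a small multiple of $\ell^{2r}\chi((t-t_1)/\ell)$, where $\chi\ge0$ is a fixed bump function.

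By (3.5) and (3.6), $\int|\varphi_i|X_i\le C\mathcal E$ for the negative $\varphi_i$. The identity in (3.5) then gives the same bound for the other indices. Thus
$$\int|\varphi_i|X_i\le C\mathcal E\quad\text{for all }i,\qquad\int|\varphi_i|X_i\le C\ell\mathcal E\quad\text{if }r_i>r.\tag{3.7}$$

*Stretching.* Suppose that $\ell'=t_3-t_2\le\ell$, and put $\kappa=1+\ell'/\ell$. The functions $Z_i(t)=\kappa^{r_i}X_i(t_1+(t-t_1)/\kappa)$ form a competitor on $[t_1,t_3]$, and
$$\mathcal F_{t_1,t_3}(Z)=\kappa\mathcal E+\sum_i\kappa^{r_i+1}\int_{t_1}^{t_2}\varphi_i\big(t_1+\kappa(t-t_1)\big)X_i(t)\,dt .$$
By (3.7), replacing the argument of $\varphi_i$ by $t$ causes an error of at most $C(\kappa-1)\ell\mathcal E$. So does replacing $\kappa^{r_i+1}$ by $\kappa^{r+1}$ when $r_i>r$. When $r_i<r$, this second replacement can only increase the sum, because then $\varphi_i\ge0$. Therefore
$$\mathcal F_{t_1,t_3}(Z)\le(\kappa-2\kappa^{r+1})\mathcal E+C(\kappa-1)\ell\mathcal E\le-\kappa\mathcal E+C(\kappa-1)\ell\mathcal E .$$
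For small $\ell$, (3.4) and (3.6) now give
$$C(\ell')^{2r+1}\ge\mathcal E(t_2,t_3)\ge(\kappa-1)(1-C\ell)\mathcal E\ge\gamma\,\ell'\ell^{2r}.$$
Since $r\ge1$, the ratio $\ell'/\ell$ is bounded below by a positive constant. But $\mathcal P$ has no isolated points. We can therefore fix $t_1$ and let $t_2<t_3$ approach a nearby point of $\mathcal P$ to its right. Then $\ell'/\ell\to0$, a contradiction. ∎

### 3.4. Step (IV). Blow-up and counting

Fix $\eta\in(0,1)$ and an integer $K$ with $(K+1)\eta>1$. Assign to each interval the weight
$$\Omega(J)=\Big(|J|\,\big(d(J)+|J|^K\big)\Big)^\eta .$$

**Lemma 3.4.** *There is an integer $n_0$ such that every $J\subset I_0$ with $|J|\le1/n_0$ has a partition into at most $n_0$ intervals $J'$ with $\sum\Omega(J')\le\frac12\Omega(J)$.*

*Proof.* Suppose not. Then for each $n$ there is an interval $J_n=[t_n,t_n+\ell]$, with $\ell\le1/n$, that has no such partition into at most $n$ pieces. We suppress the index $n$ and pass to subsequences freely. Put $e=d(J_n)+\ell^K$, which tends to zero by (3.3).

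*Rescaling.* Choose $\bar v$ as in the definition of $d$, with $|v-\bar v|\le e$ on $J_n$. Let $\bar\xi$ solve $\bar w_i^{(r_i)}=\bar v_i$ and $\dot{\bar y}=Y(\bar\xi,\bar v)$, with $\bar\xi(t_n)=\xi(t_n)$. Every derivative of $(\bar\xi,\bar v)$ is bounded independently of $n$, and
$$|\xi-\bar\xi|\le Ce\ell,\qquad|\dot\xi-\dot{\bar\xi}|\le Ce .\tag{3.8}$$
Put $\bar\mu_i=\sum_k(-d/dt)^k\mathcal L_{ik}(\bar\xi,\bar v)$. In the variable $\tau=(t-t_n)/\ell\in[0,1]$, define
$$W_i=\frac{w_i-\bar w_i}{e\ell^{r_i}},\qquad\psi_i=\frac{\bar w_i}{e\ell^{r_i}},\qquad\varphi_i=\frac{\ell^{r_i}\bar\mu_i}{e},\qquad G_{ik}=\ell^{r_i-k}\,\frac{\mathcal L_{ik}(\xi,v)-\mathcal L_{ik}(\bar\xi,\bar v)}{e}.$$
With derivatives now taken in $\tau$, equation (3.2) becomes
$$\sigma_i=\varphi_i+\sum_k(-D)^kG_{ik},\qquad\text{where}\quad\sigma_i(A)=\ell^{r_i-1}\mu_i(t_n+\ell A)/e .\tag{3.9}$$

The $W_i$ are bounded in $C^{r_i}$. We may assume that $\partial_v^2\mathcal L(\xi(t_n),v(t_n))\to Q>0$. Then, uniformly in $\tau$,
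$$G_{ir_i}=(QD^{\mathbf r}W)_i+o(1),\qquad G_{ik}=o(1)\quad(k<r_i).\tag{3.10}$$

Since $e\ge\ell^K$, Taylor's theorem shows that $\psi_i$ and $\varphi_i$ are polynomials of degree at most $K+r_i$, up to errors that tend to zero in every $C^k$. After extraction, each of them either converges to a polynomial, or has norm tending to infinity and converges to a nonzero polynomial when divided by its norm. In the second case we say that it *diverges*. Let $O$ be the interval $(0,1)$ with the finitely many zeros of these normalized limits removed.

*Three types of indices.*

(a) Suppose that $i>m_0$, or that $\psi_i$ diverges. If $i\le m_0$, the inequality $W_i+\psi_i\ge0$ forces the normalized limit of $\psi_i$ to be positive on $O$. Hence $w_i>0$ on each compact subset of $O$ for large $n$. In both cases $\sigma_i=0$ there. By (3.9), $\varphi_i$ is then bounded in the sense of distributions on a fixed interval, so it does not diverge. Put $X_i=W_i$.

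(b) Suppose that $i\le m_0$, that $\psi_i$ converges, and that $\varphi_i$ diverges. Put $X_i=W_i+\psi_i\ge0$. Since $\sigma_i\ge0$, the normalized limit of $\varphi_i$ is positive on $O$. Test (3.9) with $\chi X_i$, where $0\le\chi\in C_c^\infty(O)$. As $X_i\sigma_i=0$, we get $\int\chi\varphi_iX_i=O(1)$. Consequently, on compact subsets of $O$,
$$\|\varphi_i\|_{C^2}\|X_i\|_{L^1}=O(1)\qquad\text{and}\qquad\|X_i\|_{L^1}\to0 .$$

(c) Suppose that $i\le m_0$ and that both $\psi_i$ and $\varphi_i$ converge. Put $X_i=W_i+\psi_i\ge0$.

*Compactness.* We check the increment hypotheses of Lemma 3.2. Write $\bar\Xi(\tau)=(\bar\xi,\bar v)(t_n+\ell\tau)$. For bounded $\Theta$, the maps
$$(\tau,\Theta)\mapsto\frac{\mathcal L_{ik}(\bar\Xi(\tau)+e\Theta)-\mathcal L_{ik}(\bar\Xi(\tau))}{e}$$
are Lipschitz uniformly in $n$. Those with $k=r_i$ together form a uniformly strongly monotone map of the $v$-component of $\Theta$.

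The $G_{ik}$ are obtained by substituting $\Theta=(\xi-\bar\xi,\,v-\bar v)/e$ and multiplying by $\ell^{r_i-k}$. The first component of this $\Theta$ is uniformly Lipschitz by (3.8). The second differs from $V=D^{\mathbf r}X$ by a uniformly Lipschitz function. Thus Lemma 3.2 applies on compact intervals in $O$, with constants independent of $n$.

After extraction, $X_i\to X_i^\infty$ in $C^{r_i}_{\rm loc}(O)$. For types (a) and (c), equations (3.9) and (3.10) give, in the sense of distributions,
$$\sigma_i\to\sigma_i^\infty=(-D)^{r_i}(QD^{\mathbf r}X^\infty)_i+\text{a polynomial}.$$
The $\sigma_i$ are nonnegative, so they also converge locally as measures. For $r_i=0$ they converge locally uniformly. In particular, complementarity passes to the limit for type (c). For type (b) we have $X_i^\infty=0$. Hence Lemma 3.3 applies to $X^\infty$ on each component of $O$.

*The partition.* The non-regular points of $X^\infty$, together with $[0,1]\setminus O$, form a countable compact set. Cover it by finitely many disjoint, relatively open intervals $A$ with $\sum|A|^\eta\le1/8$. Call these intervals bad.

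Divide the rest of $[0,1]$ into finitely many good intervals $A$. Take them so short that
$$\sum_{A\text{ good}}|A|^{(K+1)\eta}\le1/8,$$
which is possible because $(K+1)\eta>1$. Take them also so short that, near the closure of each one, every index satisfies $X_i^\infty\equiv0$ or $\sigma_i^\infty\equiv0$. This partition of $[0,1]$ does not depend on $n$. Transfer it to $J_n$ by putting $J'=t_n+\ell\bar A$.

For a bad interval, monotonicity of $d$ gives $\Omega(J')\le|A|^\eta\,\Omega(J_n)$.

For a good interval, let $S$ consist of the indices of type (b) or (c) for which $X^\infty_i\equiv0$ near $\bar A$. The convergence just proved gives
$$\|w_i\|_{C^{r_i}(J')}=o(e)\quad(i\in S),\qquad\mathfrak m_i(J')=o(e)\quad(i\notin S).$$
By Lemma 3.1, $d(J')=o(e)$. Therefore $\Omega(J')\le\big(|A|^{(K+1)\eta}+o(1)\big)\Omega(J_n)$.

Altogether $\sum\Omega(J')\le(\frac14+o(1))\,\Omega(J_n)$, with a fixed number of pieces. This contradicts the choice of $J_n$. ∎

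*Proof of Theorem 2.3.* Cut $I_0$ into intervals of length at most $1/n_0$. Whenever an interval has weight greater than $\varepsilon^{3\eta}$, subdivide it by Lemma 3.4, and repeat.

The total weight of each generation is at most half that of the preceding one. So the weights of all the intervals ever produced have a sum bounded independently of $\varepsilon$. At most $C\varepsilon^{-3\eta}$ subdivisions can therefore occur, and the process stops with at most $C\varepsilon^{-3\eta}$ intervals.

Each final interval satisfies $|J|\,d(J)\le\varepsilon^3$. By (3.3),
$$d(J)^3\le C|J|\,d(J)\le C\varepsilon^3 .$$
Choose $\bar v$ on $J$, as in the definition of $d$, with $|v-\bar v|\le C\varepsilon$. Define $\bar\xi$ as in the proof of Lemma 3.4, and transform $(\bar\xi,\bar v)$ back to the original control variable. For small $\varepsilon$, the result is within $C\varepsilon$ of $u^*$, and its derivatives have bounds independent of $\varepsilon$ and $\eta$. Since $\eta\in(0,1)$ was arbitrary, the theorem follows. ∎

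### 3.5. Step (V). The discrete-time problem

We use two further facts. The first is a standard consequence of normality, and is proved in Appendix B.2.

**Lemma 3.5.** *There are smooth $U$-valued controls $u^{[0]},\dots,u^{[n_b]}$ and constants $\gamma_0,\theta_0>0$ with the following properties.*

*(i) Each $u^{[l]}$ satisfies the control constraints strictly, and $Dg_i\,\delta z^{u^{[l]}}<0$ on the contact set of each state constraint. The vectors $Db\,\delta z^{u^{[l]}}(T)$ are the vertices of a simplex with $0$ in its interior.*

*(ii) Let $0<\theta\le\theta_0$. Suppose that $u$ takes values within $\theta_0$ of $U$, that $\|u-u^*\|_{L^1}\le\theta_0$, and that $\operatorname{def}(u)\le\gamma_0\theta$. For a probability vector $\alpha$, put*
$$u^{\theta,\alpha}=(1-\theta)u+\theta\sum_l\alpha_lu^{[l]}.$$
*Then all $g_i\le-\gamma_0\theta$ along $u^{\theta,\alpha}$. Moreover, every continuous function of $\alpha$ that stays within $\gamma_0\theta$ of $b(z^{u^{\theta,\alpha}}(T))$ has a zero.*

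**Lemma 3.6.** *Let a polynomial of degree less than $p$ be positive on an interval whose interior contains the real part of none of its roots. Then its Bernstein coefficients of degree $p-1$ on that interval are nonnegative.*

*Proof.* The polynomial is a positive constant times a product of factors $|t-\rho|$ and $|t-\rho|^2+\rho'^2$, where each $|t-\rho|$ is affine on the interval. These factors and the constant $1$ have nonnegative Bernstein coefficients, and this property is preserved by products. ∎

We also use the usual global error estimate for one-step methods. Consider parameters $s_j\in\mathcal S$ with $\sum h_j=T$, whose control takes values near $U$. The discrete states, the discrete cost and the polynomials $\pi_i$ then differ by $O(N^{-p})$ from the exact states, cost and constraint functions of that control. The constant is independent of the $s_j$.

**Upper bound.** Apply Theorem 2.3 with $\varepsilon=N^{-p}$ and $\eta=1/(2p)$. It gives a control $u_\varepsilon$ with $O(\sqrt N)$ pieces and $\operatorname{def}(u_\varepsilon)=O(N^{-p})$.

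Apply Lemma 3.5 to $u_\varepsilon$ with $\theta=LN^{-p}$, where $L$ is a large constant to be chosen. We obtain an admissible control $\tilde u$, within $O(LN^{-p})$ of $u^*$, along which all $g_i\le-\gamma_0\theta$. Its piecewise derivative bounds do not depend on $L$. We take $\Lambda$ large enough to bound the Taylor coefficients of order less than $p$ of $u_\varepsilon$ and of the $u^{[l]}$.

Overlay the partition of $u_\varepsilon$ with a uniform grid of $\lceil N/(2pn_g)\rceil$ intervals. All resulting intervals have length at most $\bar h$. On each of them, let $P_i$ be the Taylor polynomial of degree $p-1$ of $g_i$ along $\tilde u$. For large $L$, the polynomial $-P_i-\gamma_0\theta/2$ is positive there.

Cut each interval at the real parts of the roots of these polynomials. This produces at most $pn_g$ pieces per interval, hence at most $N/2+O(\sqrt N)$ pieces in total. Add arbitrary cuts to reach exactly $N$ steps. By Lemma 3.6, on every step the Bernstein coefficients of each $P_i$ are at most $-\gamma_0\theta/2$.

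It remains to satisfy the discrete terminal condition on this fixed mesh. Put $\theta'=L'N^{-p}$. On each step, use the Taylor polynomial of degree $p-1$ of $\tilde u^{\theta',\alpha}$ as the control. Then $b(z_N)$ is continuous in $\alpha$, and differs from the exact terminal value for $\tilde u^{\theta',\alpha}$ by at most $CN^{-p}$, with $C$ independent of $L$ and $L'$. Fix $L'\ge C/\gamma_0$. Lemma 3.5 provides an $\alpha$ with $b(z_N)=0$.

For this $\alpha$, we have $|\pi_i-P_i|\le CN^{-p}$ on each step, with $C$ independent of $L$. By equivalence of norms on polynomials of degree less than $p$, their Bernstein coefficients satisfy a bound of the same form. Choosing $L$ large therefore gives $\Gamma\le0$.

Thus (2.2) is feasible. At any feasible point the control constraints hold up to $O(N^{-p})$, so the global error estimate applies. The feasible set is compact, a minimizer exists, and
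$$\mathcal J_N\le\mathcal J(u^*)+CN^{-p}.\tag{3.11}$$

**Convergence and lower bound.** For any discrete minimizer, $\Gamma\le0$ and the global error estimate give
$$\operatorname{def}(u_N)+|\mathcal J(u_N)-\mathcal J_N|\le CN^{-p}.\tag{3.12}$$
Along any weakly convergent subsequence of $(u_N)$, the trajectories converge uniformly, because the system is affine in $u$. The weak limit is admissible. By convexity and (3.11) it is a minimizer, so it equals $u^*$. Strong convexity now yields
$$\mathcal J(u_N)\ge\mathcal J(u^*)+\gamma\|u_N-u^*\|_{L^2}^2-o(1),$$
and hence $u_N\to u^*$ in $L^2$.

By (3.12) and Lemma 3.5, there is an admissible control $\hat u_N$ with $\|\hat u_N-u_N\|_{L^\infty}\le CN^{-p}$. Thus
$$\mathcal J(u^*)\le\mathcal J(\hat u_N)\le\mathcal J_N+CN^{-p}\le\mathcal J(u^*)+CN^{-p}.$$
This proves (b). Applying the growth condition to $\hat u_N$ completes the proof of (c).

**The maximum principle.** Fritz John's multiplier rule for the finite-dimensional problem (2.2) gives (MP-i)–(MP-iv) with $\nu\le0$ and $(\nu,\beta,\mu,E)\ne0$. Suppose that $\nu=0$ for arbitrarily large $N$.

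Keep the step lengths fixed, and vary each coefficient vector towards the Taylor coefficients of $u^{[l]}$ at the start of its step. This is an admissible direction in $\mathcal S$. Denote the resulting first variations by $\delta_l$. Summing (MP-iii) over $j$, and using (MP-i) and (MP-ii), gives
$$\beta\,\delta_lb+\sum_j\mu^j\,\delta_l\Gamma(z_j,s_j)\le0 .\tag{3.13}$$

The derivatives of $\Phi$ in $(z,a)$ agree with those of Euler's scheme up to $O(h^2)$. Since $u_N\to u^*$ in $L^2$, the variations $\delta_lz_j$ converge uniformly to $\delta z^{u^{[l]}}$. Also $\Gamma_{ik}(z,a,h)=g_i(z,a_0)+O(h)$, together with its derivatives in $(z,a)$.

It follows that $\delta_l\Gamma_{ik}<0$ for every active coefficient when $N$ is large. For a state constraint, this holds because the step lies near the contact set, where Lemma 3.5(i) applies. For a control constraint, it follows from $g_i(a_0)=O(h)$ and the convexity inequality
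$$Dg_i(a_0)(u^{[l]}-a_0)\le g_i(u^{[l]})-g_i(a_0).$$

For large $N$, the origin is interior to the convex hull of the $\delta_lb$. A suitable convex combination of the inequalities (3.13) therefore gives $\mu=0$. Then (3.13) gives $\beta=0$, and all $\lambda^j$ vanish.

Condition (MP-iii) now reads $E(h-h_j)\ge0$ for all $h\in[0,\bar h]$. Since $0<T<N\bar h$, some $h_j$ is positive and some $h_j$ is less than $\bar h$. Hence $E=0$, a contradiction. We may therefore normalize $\nu=-1$, which proves (a). ∎

## 4. Examples

### 4.1. Equal steps limit the order to three

Consider a continuous-time single axis maneuver of the kind treated in [1], on $\mathrm{SO}(2)\times\mathbb R$ with angle $\vartheta$:
$$\text{minimize }\ \frac12\int_0^3u^2\,dt,\qquad\dot\vartheta=\omega,\quad\dot\omega=u,\quad\omega^2\le1,\quad u^2\le9 .$$
The maneuver runs from $(\vartheta,\omega)=(0,0)$ to $(7/3,0)$. The momentum bound excludes all other windings. The control $u^*=2(1-t)_+-2(t-2)_+$ is admissible. For every control $u$, integration by parts gives
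$$\mathcal J(u)-\mathcal J(u^*)=\tfrac12\|u-u^*\|_{L^2}^2+2\int_1^2(1-\omega)\,dt+2\big(\vartheta(3)-\tfrac73\big)-2\omega(3).\tag{4.1}$$
Hence $u^*$ is the unique minimizer, and the growth condition holds.

Only the momentum bound is ever active, so (A-iv) holds. For (A-iii), note that $u^*$ is interior to $U$. Take a small smooth variation of $\omega$ that has mean zero, vanishes at both ends, and is negative on $[1,2]$. Theorem 2.2 therefore gives a cost error $O(N^{-p})$.

Now impose $h_j=3/N$, with $N$ not divisible by $3$. The corner of $u^*$ at $t=1$ lies one third or two thirds of the way through a step. By scaling, every control that is a polynomial of degree less than $p$ on this step satisfies $\|u-u^*\|^2_{L^2}\ge\gamma N^{-3}$. By (4.1), every feasible point of the equal-step problem has cost at least
$$\mathcal J(u^*)+\gamma N^{-3}-CN^{-p}.$$
With equal steps, the order is thus at most three, however large $p$ is.

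### 4.2. Junctions accumulating on a Cantor set

Let $w_0=(1-t^2)_+^2$. Extend $12t^2-4$ from $[-1,1]$ to a smooth function $\varphi_0$ that is supported in $(-2,2)$ and is nonnegative outside $[-1,1]$. Then $\varphi_0-w_0''\ge0$, and this difference vanishes where $w_0>0$.

Given a Cantor set in $(0,T)$, choose disjoint intervals $(t_n-2\rho_n,t_n+2\rho_n)$: one in each bounded gap, one centered at $0$, and one centered at $T$. Put
$$\varphi=\sum_n\epsilon_n\,\varphi_0\Big(\frac{t-t_n}{\rho_n}\Big),\qquad w=\sum_n\epsilon_n\rho_n^2\,w_0\Big(\frac{t-t_n}{\rho_n}\Big),$$
where the $\epsilon_n>0$ decrease so fast that $\varphi$ is smooth. Choose $\psi$ with $\psi''=\varphi$, and set $\omega^*=\psi-w$ and $u^*=\dot\omega^*$.

Consider again the single axis dynamics and cost, now on $[0,T]$ and with time as an extra state. Impose the momentum bound $\omega\le\psi(t)$ and a large torque bound. Prescribe $\omega=\omega^*$ at both ends, and leave the final angle free. For admissible $u$,
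$$\int_0^Tu^*(u-u^*)\,dt=\int_0^T(\varphi-w'')(\psi-\omega)\,dt\ge0 .$$
So $u^*$ is the unique minimizer, and Assumption 2.1 is checked as before.

The control $u^*$ has two corners in every bounded gap. It is therefore not $C^1$ near any point of the Cantor set, which may have positive measure. Nevertheless, Theorem 2.2 gives a cost error $O(N^{-p})$ for every $p$.

## Appendix A. Proof of Corollary 2.4

For $\varepsilon=2^{-k}$, take a partition as in Theorem 2.3 with the fewest intervals. It has $O(2^{\eta k})$ points for every $\eta>0$.

Fix an integer $K\ge1$. Let $\mathcal N_K$ be the set of times that lie within $2^{-k/K}$ of a point of the $k$-th partition for infinitely many $k$. For every $\rho>0$, the series $\sum_k2^{\eta k}2^{-k\rho/K}$ converges when $\eta<\rho/K$. Hence $\mathcal N_K$ has Hausdorff dimension zero.

Let $t\notin\mathcal N_K$. For large $k$, Taylor's theorem gives a polynomial $P_k$ of degree less than $K$ such that
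$$|u^*(t')-P_k(t')|\le C2^{-k}\qquad\text{for }|t'-t|\le2^{-k/K}.$$
The coefficient of $(t'-t)^l$ in $P_{k+1}-P_k$ is then $O(2^{-k(1-l/K)})$. Thus $P_k$ converges to a polynomial $P$, and summing these bounds gives $u^*(t')-P(t')=O(|t'-t|^K)$. The union of the sets $\mathcal N_K$ is the required exceptional set. ∎

## Appendix B. Proofs of the Auxiliary Lemmas

### B.1. Proof of Lemma 3.2

We use difference quotients. Choose a smooth $0\le\chi\le1$ that is supported in the interior of $I$ and equals $1$ on $I'$. Put $\bar r=1+\max_i r_i$. The derivatives of $\chi^{2\bar r}$ of order less than $\bar r$ are $O(\chi^{\bar r})$.

Complementarity gives $\delta X_i\,\delta\sigma_i\le0$ as a measure. So, for small $\varrho$,
$$\sum_i\int\chi^{2\bar r}\,\delta X_i\,\delta\varphi_i+\sum_{i,k}\int\delta G_{ik}\,D^k\big(\chi^{2\bar r}\delta X_i\big)\le0 .$$
In the first sum, move the difference from $X_i$ to $\chi^{2\bar r}\delta\varphi_i$. Each term is then bounded in absolute value by $C\varrho^2\|\varphi_i\|_{C^2}\|X_i\|_{L^1}\le C\varrho^2$.

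In the second sum, $D^k(\chi^{2\bar r}\delta X_i)$ is $O(\varrho\chi^{\bar r})$ for $k<r_i$, and equals $\chi^{2\bar r}\delta V_i+O(\varrho\chi^{\bar r})$ for $k=r_i$. Hence
$$\gamma\int\chi^{2\bar r}|\delta V|^2\le C\varrho\int\chi^{\bar r}|\delta V|+C\varrho^2 .$$
Young's inequality gives $\int_{I'}|\delta V|^2\le C\varrho^2$, and the assertion follows. ∎

### B.2. Proof of Lemma 3.5

By the first part of (A-iii), there are $n_b+1$ controls whose linearized terminal values are the vertices of a simplex around $0$. Mix each of them, with the same small weight, with the control in the second part of (A-iii). Then approximate the results in $L^1$ by smooth controls that satisfy the control constraints strictly. The required conditions on $\delta z$ are open in $L^1$, so this proves (i).

Scale $b$ so that $|b|\le\operatorname{dist}(\cdot,M_{\rm fin})$ near $z^*(T)$. Choose $\gamma_0$ so small that:

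- the simplex contains the ball of radius $4\gamma_0$ about $0$;
- $g_i(u^{[l]})\le-2\gamma_0$ for each control constraint;
- $Dg_i\,\delta z^{u^{[l]}}\le-3\gamma_0$ on a neighborhood of the contact set of each state constraint.

For the control constraints, the inequality in (ii) follows from convexity.

By Gronwall's inequality, the derivative of $z^{u^{\theta,\alpha}}$ with respect to $\theta$ tends uniformly to $\sum_l\alpha_l\,\delta z^{u^{[l]}}$ as $\theta_0\to0$. For small $\theta_0$, each state constraint therefore decreases in $\theta$ at a rate of at least $2\gamma_0$ on the neighborhood of its contact set. Outside that neighborhood it stays below a fixed negative constant. This gives $g_i\le-\gamma_0\theta$.

In the same way,
$$\Big|\,b\big(z^{u^{\theta,\alpha}}(T)\big)-\theta\sum_l\alpha_l\,Db\,\delta z^{u^{[l]}}(T)\Big|\le2\gamma_0\theta .$$
A continuous function as in (ii) is thus within $3\gamma_0\theta$ of an affine bijection onto a simplex that contains the ball of radius $4\gamma_0\theta$. Brouwer's fixed point theorem gives it a zero. ∎
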